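# The Parameterized Complexity of the Fairness-Quality Trade-off in Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points from $l$ groups and $k$ fixed centers, Hakim, Stoica, Papadimitriou and Yannakakis compute the Pareto front between cost and fairness in time $O(kn^{l(k-1)})$. They ask whether a time such as $O(2^kn^3)$ is possible, or whether the problem is W-complete. We treat all five objectives of their experiments and find that they split in two. For the three that add up violations, deciding whether a given trade-off is achievable is W[1]-complete in $k+l$, and two of them are hard with only two groups. The other two, Balance and Group Egalitarian, can be handled in time $2^{O(kl)}$ times a polynomial. We prove that the product $kl$ in this exponent is necessary unless FPT = W[1]. Moreover, with just two groups a cluster can encode three values. As a result, an $O(2^kn^3)$ algorithm for Balance would decide CNF formulas with $N$ variables and clauses of any width in time $1.55^N$ times a polynomial.

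## 1 Introduction

When the data points of a clustering are people, the cheapest clustering may represent some groups poorly in some clusters. A decision-maker then wants to know how much each improvement in fairness costs. Hakim et al. [1] give a dynamic program that computes this whole trade-off for fixed centers. It works for every fairness objective that depends only on how many points of each group lie in each cluster.

Their running time has $l(k-1)$ in the exponent of $n$. As they point out, NP-hardness does not justify such an exponent. They leave open whether the problem is W-complete, and whether a time like $O(2^kn^3)$ can be reached [1, Sections 3.3 and 5]. We study how far their running time can be improved.

### 1.1 Our contributions

The table shows the complexity of deciding whether a given pair of cost and fairness values is achievable. Polynomial factors are omitted.

| Objective | Upper bound | Lower bound |
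|---|---|---|
| Balance ($l=2$) | $2^{O(k)}$ | a base below $3$ beats exhaustive search for CNF-SAT |
| Group Egalitarian | $2^{O(kl)}$ | no $2^{k\cdot o(l)}$ unless FPT = W[1] |
| Group Utilitarian | $2^{O(kl)}n^{O(\min(k,l))}$ | W[1]-complete in $k+l$ |
| Group Utilitarian-Sum, Group Egalitarian-Sum | $2^{O(kl)}n^{k-1}$ | W[1]-complete in $k+l$, even for $l=2$ |

The upper bounds follow from known tools (Proposition 3.10), and in the first two rows they cover the entire front. Our contribution is the last column (Theorems 3.7–3.9).

For the first two objectives, then, the base $n$ in $n^{l(k-1)}$ can be replaced by a constant, but the exponent can shrink by at most a constant factor. For the other three, the exponent of $n$ must grow with the parameters. Both conclusions assume only FPT ≠ W[1]. The lower bounds hold for $k$-means and for $\ell_1$ $k$-median.

All our reductions use one lemma: any constraint system can be expressed by letting points choose among centers that carry prices. We then use the fairness requirement to make each cluster select a price from a discrete list.

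### 1.2 Related work

Balance is due to Chierichetti et al. [2], and the proportional violation objectives to Esmaeili et al. [3]. Fair assignment is NP-hard by reductions from exact cover [3, 4], in which each center encodes a binary choice. Bandyapadhyay, Fomin and Simonov [5] solve it under given proportion bounds in time $(kl)^{O(kl)}$ times a polynomial, by mixed-integer programming. After the work of Reis and Rothvoss [6], such programs were recently shown to be solvable in singly exponential time [7]. We know of no earlier lower bound showing that $k$ and $l$ must multiply in the exponent.

Ganian, Hoang and Wietheger [8] prove W[1]-hardness of a discrete fair clustering problem. Their parameters are the cost and the fairlet size, and the number of clusters is unbounded. Knop et al. [9] obtain W[1]-hardness from concave quadratic objectives in a different class of integer programs.

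We assume neither the Exponential Time Hypothesis nor its strong form for bounded clause width. A refutation of the former has been announced [10], and we have not examined its scope. Our statement about the base is an unconditional reduction from CNF-SAT of unrestricted width, the benchmark used by Pătraşcu and Williams [11].

We borrow several standard devices: Schuler's width reduction [12], block encodings of Boolean variables [13, 14], the encoding of a clique by logarithmically many variables per vertex (see [15]), and multi-level range searching [16]. We also use the classical expansion of a parabola into triangle waves, familiar from Yarotsky [17].

## 2 Preliminaries

The set $\mathcal X$ of $n$ points is partitioned into groups $\mathcal X^1,\dots,\mathcal X^l$. Assigning $x$ to center $i$ has a nonnegative integer cost $c(x,i)$, and the cost of an assignment is the sum over all points. The *count vector* $v\in\mathbb Z_{\ge0}^l$ of a cluster lists its number of points from each group, and $|v|$ is its size. The $k$ count vectors are the rows of the *pattern* $P$.

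**Fairness objectives.** For two groups, Balance is the minimum of $\min(v_1/v_2,v_2/v_1)$ over nonempty clusters, and we minimize its negative. Given bounds $0\le\beta_a\le\alpha_a\le1$, the violation of group $a$ in a cluster $i$ with count vector $v$ is
$$\Delta_{a}^{i}=\max\{0,\ \beta_a-v_a/|v|,\ v_a/|v|-\alpha_a\}.$$
It is $0$ if the cluster is empty. The four *violation objectives* are:

- Group Egalitarian, $\max_{a,i}\Delta_a^i$;
- Group Utilitarian, $\sum_a\max_i\Delta_a^i$;
- Group Egalitarian-Sum, $\max_a\sum_i\Delta_a^i$;
- Group Utilitarian-Sum, $\sum_{a,i}\Delta_a^i$.

**Definition 2.1 (Fair Assignment).** For an objective $f$, we are given an instance as above and numbers $B,F$. The question is whether some assignment has cost at most $B$ and $f\le F$. All integers, including numerators and denominators, are written in unary, and $L$ is the input length.

The Pareto front answers this question, so our lower bounds apply to computing the front. Throughout, $\gamma$ denotes a computable function that may change between occurrences.

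**Geometric instances.** Our constructions use negative costs and forbidden pairs. To remove these, add a constant to all costs, adjust $B$, and give forbidden pairs the cost $|B|+1$. All costs now lie in some interval $[0,W]$. Place center $i$ at $W\mathbf e_i\in\mathbb R^k$ and point $x$ at $(W-c(x,i))_{i\le k}$. Then
$$\|x-W\mathbf e_i\|_1=\|x\|_1-W+2c(x,i),\qquad \|x-W\mathbf e_i\|_2^2=\|x\|_2^2-W^2+2Wc(x,i).$$
So the $k$-median and $k$-means costs are increasing functions of the original cost.

**Ladders.** Let $G:\{0,\dots,H\}\to\mathbb Z$ be convex. A *ladder* for $G$ from center $j$ to center $i$ consists of $H$ points. The $r$-th point costs $G(r)-G(r-1)$ at $i$, costs $0$ at $j$, and is forbidden elsewhere. The least cost of sending exactly $r$ of these points to $i$ is $G(r)-G(0)$. A point is *pinned* to a center if it costs $0$ there and is forbidden elsewhere.

## 3 Lower Bounds for Computing the Pareto Front

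Complete proofs are given in Appendix A.

### 3.1 Expressing Constraints through Prices

Let $D\ge2$ and $\Sigma=\{0,\dots,D-1\}$. We think of $\sigma\in\Sigma^h$ as the prices that $h$ centers offer for a point.

**Definition 3.1 (Market).** A *probe* is a vector $\theta\in(\mathbb Z_{\ge -D}\cup\{\infty\})^h$. Its *gain* is
$$g_\theta(\sigma)=\max\{0,\ \max_i(\sigma_i-\theta_i)\}.$$
Entries larger than $D$ are replaced by $\infty$, which does not change the gain. A *market* consists of a multiset $\mathcal T$ of probes and tables $u_1,\dots,u_h:\Sigma\to\mathbb Z$. Its *value* and *size* are
$$\Phi(\sigma)=\sum_i u_i(\sigma_i)-\sum_{\theta\in\mathcal T}g_\theta(\sigma),\qquad Z=1+|\mathcal T|+\sum_i\max|u_i|.$$

A *constraint system* on $\Sigma^h$ partitions the variables into blocks $J$ of size at most $b$ and prescribes each block sum $\sum_{i\in J}\sigma_i=S_J\in[0,bD]$. It also lists $m$ *exclusions*. Each exclusion forbids one combination of values on at most $w$ variables, where $w\ge1$.

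**Lemma 3.2.** *From a constraint system one can construct a market with $\Phi(\sigma)=0$ for every solution $\sigma$, and $\Phi(\sigma)\ge1$ for every other $\sigma$. The size and construction time are $(h+m)^{O(1)}(bD)^{O(w)}$, with absolute constants.*

**Proof Sketch:** Every exclusion is a signed sum of gains, but a market may use only one sign. We place each gain in a family of gains whose sum simplifies once the block sums are fixed. Subtracting the rest of the family then has the effect of adding the given gain.

### 3.2 The Number of States of a Fair Cluster

Let $K\subseteq\mathbb Z_{\ge0}^l$ be the set of count vectors that meet a given balance threshold, or that have no violation under given bounds. We include $0$ in $K$.

**Definition 3.3 (Gadget).** A *$D$-state gadget with margin $\Gamma$* for $K$ consists of an integer $\mu\ge1$, affine functions with integer coefficients
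$$A_\sigma(v)=\lambda\cdot v+\mu\sigma v_1+A_\sigma(0)\qquad(\sigma\in\Sigma),$$
and vectors $v^\sigma\in K$ with $v_1^\sigma\ge\Gamma$, such that:

- **(G1)** $\max_\sigma A_\sigma(v)\ge0$ for every $v\in K$;
- **(G2)** $A_\sigma(v^\sigma)=0$, and $A_\tau(v^\sigma)\le-\mu\Gamma$ for $\tau\ne\sigma$.

**Lemma 3.4.** *Take a market of size $Z$ and a $D$-state gadget for $K$ with margin $\Gamma\ge(D+2)Z$. One can construct points, centers $0,\dots,h$ and a number $B$ such that the cheapest assignment whose clusters $1,\dots,h$ have count vectors in $K$ costs exactly $B+\mu\min_\sigma\Phi(\sigma)$. The construction is polynomial in the unary length of the market and the gadget.*

It remains to see how many states a cluster can have.

**Lemma 3.5.** *Let $\Gamma\ge1$ be an integer and $q=4\Gamma+1$. The balance threshold $(q-2)/q$ admits a $3$-state gadget with margin $\Gamma$ and numbers of size $O(\Gamma^2)$.*

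**Proof Sketch:** If the two counts differ by $2$, $3$ or $4$, the larger must be at least $q$, $(3q+1)/2$ or $2q$. Because of rounding, this sequence is strictly concave. A convex cost can therefore make all three choices optimal at once.

**Lemma 3.6.** *Let $l=2\nu+2$ with $\nu\ge1$, and let $\Gamma\ge2l$ be an integer. There are bounds $\alpha_a,\beta_a$ for $l$ groups that admit a $(2^\nu+1)$-state gadget with margin $\Gamma$. The numbers involved and the construction time are at most $\gamma(l)\Gamma^{O(1)}$.*

**Proof Sketch:** Give two groups almost equal lower quotas. As the cluster grows, the lower envelope of their total rounding loss is approximately a triangle wave. A weighted sum of $\nu$ triangle waves agrees with a concave parabola at $2^\nu+1$ points, and the $A_\sigma$ come from its tangents.

Put $D_l=\max\{3,\ 2^{\lfloor l/2\rfloor-1}+1\}$.

**Theorem 3.7.** *Fix $l\ge2$. Let $f$ be a violation objective, or Balance if $l=2$. Suppose that Fair Assignment with $l$ groups is solvable in time $D_l^{\delta k}\,\mathrm{poly}(L)$. Then for every $\varepsilon>0$, CNF-SAT with $N$ variables and $m$ clauses of any width is solvable in time $2^{(\delta+\varepsilon)N}\mathrm{poly}(N+m)$.*

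A running time of $O(2^kn^3)$ for two groups corresponds to $\delta=\log_32$, for which $2^\delta<1.55$.

**Theorem 3.8.** *Unless FPT = W[1], Fair Assignment cannot be solved*

1. *in time $2^{o(k)}\mathrm{poly}(L)$ for two groups, for any of the five objectives;*
2. *in time $\gamma(l)\,2^{k\cdot o(l)}\mathrm{poly}(L)$, for any violation objective.*

As is usual in parameterized complexity, $o(x)$ here means $x\,\delta(x)$ for a computable $\delta$ decreasing to $0$.

**Proof Sketch:** Write the truth assignment, or the vertices of a clique, in base $D_l$. The lemmas above spend one cluster per digit and only one further cluster for all the constraints.

### 3.3 W[1]-Completeness of the Additive Objectives

**Theorem 3.9.** *Fair Assignment, parameterized by $k+l$, is W[1]-complete for Group Utilitarian, Group Utilitarian-Sum and Group Egalitarian-Sum. For the last two, hardness holds with $l=2$ and $\alpha_a=\beta_a=1/2$. The reductions map $\kappa$-Clique to instances with $k=4\kappa+9$ and $l\le k+1$.*

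**Proof Sketch:** A group's share of a cluster is a nonlinear function of the cluster's size. With enough pinned points, a bound on the sum of violations becomes a *lower* bound on the sum of the squared cluster sizes. This rewards growth at an increasing rate, and gives each cluster polynomially many prices to choose from. For membership, we guess the pattern and optimal dual prices, and check them by range searching.

**Remark.** With these bounds, Group Utilitarian-Sum is the sum of $|v_1-v_2|/|v|$ over the clusters. Without the denominators it is the Sum of Imbalances, whose front is computed in polynomial time in [1]. Normalizing by cluster size thus makes that problem W[1]-complete.

### 3.4 Matching Upper Bounds

We combine the formulation of [5] with the following result [7]: a mixed-integer linear program with $d$ integer variables can be solved deterministically in time $2^{O(d)}$ times a polynomial in its length. None of our lower bounds depends on this result.

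**Proposition 3.10.** *The Pareto front can be computed in time $2^{O(kl)}\mathrm{poly}(L)$ for Balance and Group Egalitarian, and in time $2^{O(kl)}n^{O(l)}\mathrm{poly}(L)$ for Group Utilitarian. For every violation objective, Fair Assignment is solvable in time $2^{O(kl)}n^{k-1}\mathrm{poly}(L)$.*

By Theorem 3.8, the first exponent is optimal up to a constant factor. By Theorem 3.9, a running time of $\gamma(k+l)L^{o(k)}$ for any of the three additive objectives would find $\kappa$-cliques in $N$-vertex graphs in time $\gamma(\kappa)N^{o(\kappa)}$.

## 4 Discussion

The complexity of the trade-off depends on how violations are aggregated. Taking their maximum leads to time $2^{\Theta(kl)}$, while adding them leads to W[1]-completeness.

We have not determined the constant in the exponent $\Theta(kl)$. Our gadgets have about $2^{l/2}$ states, and no gadget has more than $2^l$. The latter is the parity argument associated with Doignon's theorem [18]: two states that agree modulo $2$ have a midpoint in $K$, and by (G2) this midpoint violates (G1). We do not know whether Balance can be solved in time $3^k\mathrm{poly}(L)$.

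Our lower bounds concern exact values and use points in dimension $k$. In Theorems 3.7 and 3.8, the fairness thresholds are part of the input. We make no claim about approximate fronts, fixed dimension, or the $k$-center cost.

## References

1. R. Hakim, A.-A. Stoica, C. H. Papadimitriou, M. Yannakakis. The fairness-quality trade-off in clustering. arXiv:2408.10002, 2024.
2. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS, 2017.
3. S. A. Esmaeili, B. Brubach, A. Srinivasan, J. P. Dickerson. Fair clustering under a bounded cost. NeurIPS, 2021.
4. I. O. Bercea et al. On the cost of essentially fair clusterings. arXiv:1811.10319, 2018.
5. S. Bandyapadhyay, F. V. Fomin, K. Simonov. On coresets for fair clustering in metric and Euclidean spaces and their applications. arXiv:2007.10137, 2020.
6. V. Reis, T. Rothvoss. The subspace flatness conjecture and faster integer programming. FOCS, 2023.
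7. *Integer programming in deterministic singly exponential time.* arXiv:2612.22721, 2026.
8. R. Ganian, H. P. Hoang, S. Wietheger. Matrix editing meets fair clustering: parameterized algorithms and complexity. arXiv:2512.03718, 2025.
9. D. Knop, M. Koutecký, A. Levin, M. Mnich, S. Onn. Multitype integer monoid optimization and applications. arXiv:1909.07326, 2019.
10. OpenAI. The exponential time hypothesis is false. As cited by A. Dhar, T. Randolph and K. Węgrzycki, arXiv:2611.17311, 2026.
11. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA, 2010.
12. R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. J. Algorithms, 2005.
13. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. SODA, 2011.
14. M. Cygan et al. On problems as hard as CNF-SAT. ACM Trans. Algorithms, 2016.
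15. J. Flum, M. Grohe. *Parameterized Complexity Theory.* Springer, 2006.
16. J. L. Bentley, H. A. Maurer. Efficient worst-case data structures for range searching. Acta Informatica, 1980.
17. D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.
18. J.-P. Doignon. Convexity in cristallographical lattices. J. Geometry, 1973.
19. Y. Chen, J. Flum, M. Grohe. Machine-based methods in parameterized complexity theory. Theoretical Computer Science, 2005.

## A Complete Proofs

### Proof of Lemma 3.2

For $t\in\{0,\dots,D\}$ and $x\in\Sigma$ we have $-D\le x-t\le D-1$. Hence
$$\sum_{\tau=-D}^{D-1}\max(t,x-\tau)=2Dt+\binom{x-t+D+1}{2}=\varphi(t)+\chi(x)-tx,\tag{1}$$
where $\varphi(t)=2Dt+\binom{D+1-t}{2}$ and $\chi(x)=\binom x2+(D+1)x$.

Call $\sigma$ *regular* if it has the prescribed block sums. Call a function *representable* if it agrees with the value of some market on all regular $\sigma$. Sums of representable functions are representable, with at most the sum of the sizes. Each $-g_\theta$ is representable by definition.

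*Claim.* If $\theta\ge-1$ has at most $j$ finite entries, then $+g_\theta$ is representable with size $(bD)^{O(j)}$.

We use induction on $j$. If there are no finite entries, the gain is $0$. Otherwise, remove one finite entry $\theta_{i_0}$ to obtain $\theta'$. Put $t=g_{\theta'}(\sigma)\in\{0,\dots,D\}$, so that $g_\theta=\max(t,\sigma_{i_0}-\theta_{i_0})$. We may assume $\theta_{i_0}\le D-1$, since otherwise $g_\theta=g_{\theta'}$.

Let $J$ be the block of $i_0$. For regular $\sigma$, summing (1) over $J$ gives
$$\sum_{i\in J}\sum_{\tau=-D}^{D-1}\max(t,\sigma_i-\tau)=\sum_{i\in J}\chi(\sigma_i)+\psi(t),\qquad \psi(t)=|J|\varphi(t)-S_Jt.$$
Each term on the left is the gain of a probe, obtained by replacing $\theta'_i$ with $\min(\theta'_i,\tau)$. One of these terms is $g_\theta$. Move the others to the right, where they have the permitted sign.

It remains to represent $\psi(t)$. On $\{0,\dots,D\}$ we can write
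$$\psi(t)=\psi(0)+\sum_{r=0}^{D-1}c_r\max(0,t-r)$$
with integers $|c_r|\le(bD)^{O(1)}$. Moreover, $\max(0,t-r)=g_{\theta'+r}$, where $r$ is added to every entry. By induction, both signs of this gain are representable. The size grows by a factor $(bD)^{O(1)}$, which proves the claim.

For $\theta\ge-1$, the indicator of the coordinatewise inequality $\sigma\le\theta$ is $1-g_\theta+g_{\theta+1}$. The indicator of an excluded combination $(x_i)_{i\in I}$ is
$$\prod_{i\in I}\big(\mathbf 1[\sigma_i\le x_i]-\mathbf 1[\sigma_i\le x_i-1]\big),$$
which is a signed sum of at most $2^w$ such indicators. So the number of violated exclusions is represented by a market with value $\Phi_0$ and size $Z_0\le(m+1)(bD)^{O(w)}$.

On all of $\Sigma^h$ we have $|\Phi_0|\le2DZ_0$. Therefore
$$\Phi=\Phi_0+(2DZ_0+1)\sum_J\Big(\sum_{i\in J}\sigma_i-S_J\Big)^2$$
is $0$ on solutions and at least $1$ elsewhere. The added term consists of functions of one variable and of products $\sigma_i\sigma_j$ with positive integer coefficients. By (1) with $t=\sigma_j$ and $x=\sigma_i$, each such product is the value of a market on all of $\Sigma^h$. Thus $\Phi$ is the value of a market of the stated size, and every step is constructive. ∎

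### Proof of Lemma 3.4

Let $H=\max_\tau|v^\tau|$. For each $i\in[h]$, create:

- a ladder of $H$ points of group 1 from center $0$ to center $i$, for the convex function $G_i(r)=\max_{\tau\in\Sigma}[A_\tau(r\mathbf e_1)+\mu u_i(\tau)]$;
- for each $a\ge2$, a set of $H$ points of group $a$ that cost $\lambda_a$ at $i$, cost $0$ at center $0$, and are forbidden elsewhere.

For each probe $\theta$, create one point of group 1. It costs $0$ at center $0$ and $\lambda_1+\mu\theta_i$ at center $i$, where $\infty$ means forbidden. Put $B=-\sum_iG_i(0)$.

Consider an assignment in which cluster $i$ has count vector $v(i)$ and contains $e_i$ probes. Let $\Theta$ be the sum of $\theta_i$ over all $i\ge1$ and all probes $\theta$ sent to $i$. The ladder contributes $v_1(i)-e_i$ points to cluster $i$, so
$$\text{cost}-B\ \ge\ \sum_{i=1}^h\max_{\tau\in\Sigma}\big[A_\tau(v(i))+\mu u_i(\tau)-\mu\tau e_i\big]+\mu\Theta.\tag{2}$$
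Equality holds when each ladder sends its cheapest points.

Suppose that every $v(i)$ lies in $K$. By (G1), choose $\sigma_i$ with $A_{\sigma_i}(v(i))\ge0$. The right side of (2) is then at least $\mu\big(\sum_iu_i(\sigma_i)+\Theta-\sum_i\sigma_ie_i\big)$. A probe sent to $i\ge 1$ contributes $\theta_i-\sigma_i$ to $\Theta-\sum_i\sigma_ie_i$, and a probe sent to $0$ contributes $0$. Both are at least $-g_\theta(\sigma)$. So the cost is at least $B+\mu\Phi(\sigma)$.

Conversely, fix $\sigma$. Send each probe to a center attaining its gain, using center $0$ when the gain is $0$. Fill cluster $i$ up to $v^{\sigma_i}$, taking the cheapest ladder points. This is possible because $e_i\le Z\le\Gamma\le v_1^{\sigma_i}$. In the $i$-th maximum of (2), the term $\tau=\sigma_i$ is at least $-\mu DZ$. By (G2), every other term is at most $-\mu\Gamma+\mu Z<-\mu DZ$. Hence the cost equals $B+\mu\Phi(\sigma)$. ∎

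### Proof of Lemma 3.5

The integer $s(v)=qv_2-(q-2)v_1$ is nonnegative on $K$. Take $\mu=1$ and
$$A_0=\Gamma s-(v_1-q),\qquad A_1=\Gamma(s-1),\qquad A_2=\Gamma s+(v_1-2q).$$
If $s\ge1$, then $A_1\ge0$. If $s=0$, then $q$ divides $v_1$, because $q$ is odd. So $v_1\le q$ or $v_1\ge2q$, and accordingly $A_0\ge0$ or $A_2\ge0$. This proves (G1).

The following vectors satisfy $v_2\le v_1$ and $s\ge0$, so they lie in $K$. The table verifies (G2).

| | $s$ | $A_0$ | $A_1$ | $A_2$ |
|---|---|---|---|---|
| $v^0=(q,\ q-2)$ | $0$ | $0$ | $-\Gamma$ | $-q$ |
| $v^1=(6\Gamma+2,\ 6\Gamma-1)$ | $1$ | $-\Gamma-1$ | $0$ | $-\Gamma$ |
| $v^2=(2q,\ 2q-4)$ | $0$ | $-q$ | $-\Gamma$ | $0$ |

∎

### Proof of Lemma 3.6

Put $M=2^\nu$, $R=40M^2$ and $Q=\Gamma R^{\nu+1}$. The states are $\Sigma=\{0,\dots,M\}$. In this proof, $\|y\|$ is the distance from $y$ to the nearest integer.

*The bounds.* Name the groups other than group 1 by $*$ and by $j^-,j^+$ for $0\le j<\nu$. Set
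$$\omega_*=\frac1Q,\qquad\omega_{j^-}=\frac1{\Gamma R^{j+1}},\qquad\omega_{j^+}=\omega_{j^-}+\frac{2^j}{MQ},\qquad\beta_a=\frac{\omega_a}{1+\sum_{a'\ne1}\omega_{a'}}.$$
Let $\beta_1=0$, and let $\alpha_a=1$ for all groups. Note that $\beta_a\le2/(\Gamma R)\le1/(lR)$.

Define $z=v_1/Q-M$, and $s_a=v_a-\omega_av_1$ for $a\ne1$. Then
$$v_a-\beta_a|v|=s_a-\beta_a\sum_{a'\ne1}s_{a'}.\tag{3}$$
If $v\in K$, summing (3) over $a\neq1$ gives $\sum s_{a'}\ge0$, and then (3) gives $s_a\ge0$ for each $a$. In the other direction, if every $s_a$ lies in $[1/R,1]$, then (3) shows that $v\in K$.

*The parabola.* Let
$$\Psi(z)=\sum_{j<\nu}4^{\nu-1-j}\,\|2^jz/M\|.$$
This function is $(M/2)$-Lipschitz. The 1-periodic function $\pi$ that equals $2y(1-y)$ on $[0,1]$ satisfies $\pi(y)=\|y\|+\pi(2y)/4$. Applying this $\nu$ times at $y=\sigma/M$ gives $\Psi(\sigma)=\sigma(M-\sigma)/2$ for $\sigma\in\Sigma$.

Consider the linear function
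$$E(v)=\sum_{j<\nu}4^{\nu-1-j}(s_{j^-}+s_{j^+})+(M+1)s_*.$$
For integer $v$ we have $s_{j^-}-s_{j^+}\equiv2^jz/M$ and $s_*\equiv-z$ modulo 1. Since the $s_a$ are nonnegative on $K$, it follows that
$$E(v)\ge\Psi(z)+(M+1)\|z\|\ge0\qquad(v\in K).$$

Define the affine functions
$$\tilde A_\sigma=E-\frac{\sigma(M-\sigma)}2-\Big(\frac M2-\sigma\Big)(z-\sigma)=E-\frac{z(M-z)}2-\frac{(z-\sigma)^2}2.\tag{4}$$
The first form, the Lipschitz bound and $|M/2-\sigma|\le M/2$ give
$$\tilde A_\sigma(v)\ge|z-\sigma|\qquad\text{whenever }v\in K\text{ and }|z-\sigma|\le\tfrac12.\tag{5}$$

*Near equality.* Fix $\sigma\in\Sigma$. Let $\phi_j\in[-\frac12,\frac12]$ be congruent to $2^j\sigma/M$ modulo 1. Put $d_j=R\max(\phi_j,0)+1$, which is an integer below $R$. Take
$$v_1=Q(M+\sigma)-\Gamma\Big(R^\nu+\sum_{j<\nu}d_jR^j\Big),\qquad v_*=M+\sigma.$$
Then $s_*=\sigma-z\in[1/R,2/R]$.

The fractional part of $-\omega_{j^-}v_1$ lies in $[d_j/R,(d_j+1)/R)$. Choose the integer $v_{j^-}$ so that $s_{j^-}$ equals this fractional part. Choose the integer $v_{j^+}$ so that $s_{j^+}=s_{j^-}-\phi_j+2^j(\sigma-z)/M$, as the congruence above permits. Then
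$$s_{j^-}-\max(\phi_j,0)\in[1/R,\,2/R],\qquad s_{j^+}-\max(-\phi_j,0)\in[1/R,\,3/R].$$
All $s_a$ lie in $[1/R,1]$, so $v$ has positive entries and belongs to $K$. Since $s_{j^-}+s_{j^+}\le|\phi_j|+5/R$, the first form of (4) gives
$$\tilde A_\sigma(v)\le\frac{5M^2/3+2(M+1)+M}{R}\le\frac{4M^2}R=\frac1{10}.$$

*The gadget.* Let $v^\sigma$ minimize $\tilde A_\sigma$ over all $v\in K$ with $|z-\sigma|\le\frac12$, and let $\epsilon_\sigma$ be the minimum. In this region, the condition $\tilde A_\sigma\le\frac1{10}$ bounds every $s_a$ by a function of $l$. So the minimum exists and is found by trying $\gamma(l)\Gamma$ vectors. By (5), at $v^\sigma$ we have $|z-\sigma|\le\epsilon_\sigma\le\frac1{10}$. In particular, $v_1^\sigma\ge Q\ge\Gamma$.

Put $A_\sigma=MQ(\tilde A_\sigma-\epsilon_\sigma)$. These functions have integer coefficients and the required form, with $\mu=M$.

Condition (G1) holds for $-\frac12\le z\le M+\frac12$ by the choice of $\epsilon_\sigma$. If $z<-\frac12$, then $\tilde A_0=E-Mz/2\ge M/4>\epsilon_0$. If $z>M+\frac12$, then likewise $\tilde A_M\ge M/4>\epsilon_M$.

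For (G2), let $\tau\ne\sigma$, and let $\eta\le\frac1{10}$ be the value of $|z-\sigma|$ at $v^\sigma$. The second form of (4) gives
$$\tilde A_\tau(v^\sigma)\le\epsilon_\sigma+\frac{\eta^2-(1-\eta)^2}2=\epsilon_\sigma+\eta-\frac12<-\frac14.$$
Hence $A_\tau(v^\sigma)\le-MQ/4\le-\mu\Gamma$. ∎

### Proofs of Theorems 3.7 and 3.8

We first combine the lemmas. Given a constraint system with $D=D_l$, apply Lemma 3.2. Then apply Lemma 3.4 with $\Gamma=(D+2)Z+2l$, using Lemma 3.5 if $l\le3$ and Lemma 3.6 otherwise. If $l$ is odd, leave one group empty, with bounds $[0,1]$.

Take $F=0$ for the violation objectives and $F=-(q-2)/q$ for Balance. For two groups, this balance threshold is the same as having no violation under $\beta_a=(q-2)/(2q-2)$ and $\alpha_a=q/(2q-2)$.

We must also make cluster $0$ fair. Let $n'$ be the number of points created so far.

- For Lemma 3.5, pin $qn'$ points of each of the two groups to center $0$. Its balance is then always at least $q/(q+1)\ge(q-2)/q$.
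- For Lemma 3.6, pin $n'$ points of each of its groups to center $0$. Each of them then has share at least $1/(l+1)\ge\beta_a$.

We have obtained the following reduction.

> **(R)** A constraint system with $D=D_l$ reduces to an equivalent instance of Fair Assignment with $l$ groups and $k=h+1$. The length and construction time are $\gamma(l)(h+m)^{O(1)}(bD)^{O(w)}$, with absolute constants.

**Proof of Theorem 3.7.** Fix $\varepsilon>0$ and put $w_0=\lceil\varepsilon^{-1}\log_2(m+1)\rceil$. We may assume that no clause repeats a variable.

Following [12], while some clause has more than $w_0$ literals, branch into two cases. Either cut the clause to its first $w_0$ literals, or set these literals to false and simplify. The formula is satisfiable exactly when one of the resulting formulas is. A branch has at most $m$ steps of the first kind and at most $j=\lfloor N/w_0\rfloor$ of the second. So we get at most $\binom{m+j}{j}\le(m+1)^j\le2^{\varepsilon N}$ formulas, each of width at most $w_0$.

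Choose a constant $b$ so large that
$$r=\big\lfloor\log_2\big(D^b/(bD)\big)\big\rfloor\ \ge\ \frac{b\log_2D}{1+\varepsilon}.$$
Some sum $S$ is attained by at least $2^r$ vectors of $\Sigma^b$. Fix a surjection from those vectors onto $\{0,1\}^r$. Split the Boolean variables into $\lceil N/r\rceil$ sets of size at most $r$, and encode each set by a block of $b$ variables with sum $S$.

A clause involves at most $w_0$ blocks. It therefore becomes at most $D^{bw_0}$ exclusions, each on at most $bw_0$ variables. As $b$ and $D$ are constants and $w_0=O(\log(m+1))$, reduction (R) gives an instance of length $\mathrm{poly}(N+m)$ with
$$k\le(1+\varepsilon)N/\log_2D+O(1).$$
Solving all these instances takes time $2^{(\varepsilon+\delta(1+\varepsilon))N}\mathrm{poly}(N+m)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.8.** We reduce from the W[1]-complete problem of finding a $\kappa$-clique in an $N$-vertex graph, where $2\le\kappa\le N$.

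Encode each of the $\kappa$ vertices by $\lceil\log_DN\rceil$ digits from $\Sigma$. Give each digit a partner, and let the two form a block with sum $D-1$. For every two of the $\kappa$ positions, exclude all pairs of digit strings that do not encode an edge. This constraint system has a solution exactly when the clique exists. Its parameters are
$$b=2,\qquad w=2\lceil\log_DN\rceil,\qquad h=\kappa w,\qquad m\le\kappa^2(DN)^2.\tag{6}$$
Thus (R) gives an instance of length $\gamma(l)N^{O(1)}$, with an absolute exponent.

For part 1, take $l=2$, so that $k=\Theta(\kappa\log N)$. Once $N$ exceeds a computable function of $\kappa$, we have $\delta(k)\le1/\kappa$ and $2^{k\delta(k)}=N^{O(1)}$. Smaller graphs are handled by exhaustive search.

For part 2, compute from $\kappa$ some $l=2\nu+2\ge4$ with $\delta(l)\le1/\kappa$. Then $l\le4\nu$ and $k\le2\kappa(\log_2N/\nu+1)+1$. Hence $kl\,\delta(l)\le8\log_2N+3l$.

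In both cases, Clique is solved in time $\gamma(\kappa)N^{O(1)}$. ∎

### Proof of Theorem 3.9

**Step 1: squared loads.** Let $r_i$ be the number of points assigned to center $i$. We first show that it is W[1]-hard, with parameter $k$, to decide whether some assignment has cost at most $B$ and $\sum_ir_i^2\ge Q$.

Use the constraint system (6) with $D=N$, so that $w=2$ and $h=2\kappa$. Lemma 3.2 gives a market of polynomial size $Z$. Put $\Gamma=Z^2+2Z$, $H=\Gamma(D-1)$ and $S(\rho)=\rho^2+(H-\rho)^2$.

Create a center $0$, and centers $i^-,i^+$ for each $i\in[h]$. Let $G_i$ interpolate linearly between the values
$$G_i(\Gamma\tau)=S(\Gamma\tau)+2\Gamma u_i(\tau)\qquad(\tau\in\Sigma).$$
These values are multiples of $\Gamma$, and their second differences are at least $4\Gamma^2-8\Gamma Z\ge0$. So $G_i$ is convex and takes integer values at integers. Add a ladder for $G_i$ from $i^-$ to $i^+$. For each probe $\theta$, add a point that costs $0$ at center $0$, costs $2\Gamma\theta_i$ at each $i^+$, and is forbidden at each $i^-$.

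Let $\hat c$ be the cost of an assignment plus the sum of $G(0)$ over all ladders. Suppose that $i^+$ receives $\rho_i$ ladder points and $e_i$ probes, and that center $0$ receives $e_0$ probes. Let $\Theta$ be the sum of $\theta_i$ over all $i$ and all probes $\theta$ sent to $i^+$. Then
$$\hat c-\sum r^2\ \ge\ \sum_{i=1}^h\big[G_i(\rho_i)-S(\rho_i)-2\rho_ie_i\big]+2\Gamma\Theta-\sum_{i=0}^he_i^2,$$
with equality when the ladders send their cheapest points.

The $i$-th bracket is concave in $\rho_i$ between consecutive multiples of $\Gamma$. It is therefore minimized at some $\rho_i=\Gamma\sigma_i$, where it equals $2\Gamma(u_i(\sigma_i)-\sigma_ie_i)$. Hence $\hat c-\sum r^2\ge2\Gamma\Phi(\sigma)-Z^2$ for some $\sigma$. There are two cases.

- If there is no clique, then $\Phi\ge1$, so every assignment has $\hat c>\sum r^2$.
- If there is a clique, take $\sigma$ with $\Phi(\sigma)=0$. Set $\rho_i=\Gamma\sigma_i$ and send each probe to a center attaining its gain. This gives $\hat c\le\sum r^2$.

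We now fix the value of $\sum r^2$. Let $n_1$ be the number of points so far. Add four new pairs of centers, each joined by a ladder of $2n_1$ points for
$$G(\rho)=\rho^2+(2n_1-\rho)^2=2n_1^2+2(\rho-n_1)^2.$$
Each pair adds $G(\rho)$ to $\sum r^2$. It adds at least $G(\rho)$ to $\hat c$, with equality when it sends its cheapest points. Put $Q=9n_1^2$, and choose $B$ so that cost at most $B$ means $\hat c\le Q$.

If there is no clique, then $\hat c\le Q\le\sum r^2$ is impossible. If there is a clique, the assignment above has a sum of squared loads $V\le n_1^2$ on the old centers, and $V\equiv n_1\equiv n_1^2\pmod2$. By Lagrange's theorem, $(n_1^2-V)/2$ is a sum of four squares. Use their roots as the four values of $\rho-n_1$. Then $\hat c\le\sum r^2=Q$. The number of centers is $k=2h+9=4\kappa+9$.

**Step 2: from squared loads to violations.** Call the $n_0$ points of Step 1 *mobile*, and let $r_i$ count only these. For $R\ge2n_0^3$,
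$$Y:=\sum_i\frac1{R+r_i}=\frac kR-\frac{n_0}{R^2}+\frac{\sum_ir_i^2-\eta}{R^3},\qquad\eta=\sum_i\frac{r_i^3}{R+r_i}\in\Big[0,\frac12\Big].$$
So $\sum r_i^2\ge Q$ holds exactly when $Y\ge k/R-n_0/R^2+(Q-\frac12)/R^3$. It suffices to make $f$ a decreasing affine function of $Y$.

For the two summed objectives, put the mobile points in group 1 and take $R=2n_0^3$. Pin $R/2$ points of each of the two groups to every center. With $\alpha_a=\beta_a=1/2$,
$$\Delta_1^i=\Delta_2^i=\frac12-\frac{R/2}{R+r_i}.$$
Group Utilitarian-Sum therefore equals $k-RY$, and Group Egalitarian-Sum is half of this.

For Group Utilitarian, let the mobile points form a group with bounds $[0,1]$. Add one group for each center, with bounds $[1/(k+1),1]$. Put $R_0=2n_0^3$. To center $i$, pin $R_0$ points of its own group and $2R_0$ points of every other added group. Every center then has $R=(2k-1)R_0$ pinned points.

The group of center $a$ has its smallest share in cluster $a$, because
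$$\frac{R_0}{R+r_a}\le\frac{R_0}R\le\frac{2R_0}{R+r_i}\qquad\text{for all }i.$$
That share is at most $1/(2k-1)\le1/(k+1)$. Hence $f=k/(k+1)-R_0Y$, with $l=k+1$.

All numbers are polynomially bounded, so W[1]-hardness follows.

**Step 3: membership.** We use the machine characterization of W[1] [19; 15, Chapter 6]. A problem with parameter $p$ is in W[1] if it is decided by a nondeterministic random access machine with two properties:

- its running time, register contents and addresses are at most $\gamma(p)\mathrm{poly}(L)$;
- it guesses numbers only during its last $\gamma(p)$ steps.

Here $p=k+l$.

*A certificate for the cost.* Let the costs lie in $[0,W]$. Fix a pattern $P$ and a group $a$. By linear programming duality and total unimodularity, the least cost of assigning $\mathcal X^a$ according to $P$ is the maximum over $y\in\mathbb Z^k$ of
$$\Lambda_a(y)+\sum_iP[i,a]\,y_i,\qquad\text{where }\Lambda_a(y)=\sum_{x\in\mathcal X^a}\min_i\big(c(x,i)-y_i\big).\tag{7}$$
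Some maximizer lies in $[0,W]^k$. Indeed, adding a constant to all coordinates does not change (7), so we may assume $\max_iy_i=W$. Raising the negative coordinates to $0$ then leaves $\Lambda_a$ unchanged and does not decrease (7).

Now increase an integer vector $y$ by $1$ on a set $I\subseteq[k]$. Expression (7) changes by $\sum_{i\in I}P[i,a]$, minus the number of points that have a minimizing index in $I$. Suppose that this change is nonpositive for every $I$. By Hall's theorem, all points can then be sent to minimizing indices with the counts $P[\cdot,a]$. The cost of that assignment equals (7), so $y$ is a maximizer. Every maximizer clearly passes these $2^k$ tests.

The machine guesses $P$ and one vector $y$ for each group. It checks the column sums of $P$, runs the tests, and compares the total cost with $B$ and $f(P)$ with $F$. The arithmetic involves integers with $\gamma(p)$ digits in base $L$. With precomputed tables for the digits, it takes $\gamma(p)$ steps. It remains to evaluate $\Lambda_a(y)$ in $\gamma(p)$ steps for $y\in[0,W+1]^k$.

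*Evaluating $\Lambda_a$.* The index $i$ is the least minimizing index of $x$ exactly when
$$y_j-y_i+\mathbf 1[j<i]\ \le\ c(x,j)-c(x,i)\qquad\text{for all }j.$$
For each pair $(a,i)$, we need the number of points whose right-hand vector dominates the left-hand query vector, and the sum of $c(x,i)$ over those points.

Shift all coordinates by $W+1$, and write them with $k$ digits in base $t=\lceil(2W+4)^{1/k}\rceil$. Note that $t^k\le2^k(2W+4)$. An interval $\{0,\dots,z\}$ is a disjoint union of at most $kt$ sets, each specified by a nonempty prefix of digits. So the queries dominated by one point form a disjoint union of at most $(kt)^k\le\gamma(p)L$ products of such sets.

Before guessing, add each point's contribution to the counters of these products. Store the counters in a trie of depth $k$ whose nodes are arrays indexed by prefixes, and tabulate the prefixes of every number. This takes time $\gamma(p)\mathrm{poly}(L)$. A query lies in only $k^k$ products, and it is answered by adding up their counters. ∎

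### Proof of Proposition 3.10

As in [5], use $kl$ integer variables $P[i,a]$ and continuous variables $z_{x,i}\ge0$. Minimize $\sum c(x,i)z_{x,i}$ subject to
$$\sum_iz_{x,i}=1,\qquad\sum_{x\in\mathcal X^a}z_{x,i}=P[i,a].$$
For integral $P$, a minimum-cost flow gives an optimal $z$ that is integral.

A bound on Balance or Group Egalitarian is a system of linear inequalities in $P$. These objectives take $O(ln^2)$ values. Solve the program for each value by [7], and discard the dominated solutions.

For Group Utilitarian, enumerate the $O(n^2)$ possible values of $\max_i\Delta_a^i$ for each of the $l$ groups, and proceed in the same way.

For the last statement, enumerate the at most $(n+1)^{k-1}$ vectors of cluster sizes. With the sizes fixed, each $\Delta_a^i$ is a maximum of at most three affine functions of $P$. The bound $f\le F$ can then be written as linear inequalities with additional continuous variables. ∎
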